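# Sample Complexity Determines the Cost of Nearest Neighbor based Greedy Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy coordinate descent can run in time sublinear in the number of variables once the design is stored in a nearest neighbor data structure. This was proposed as a computational counterpart to the low sample complexity of sparse estimation. We ask whether the two are quantitatively linked, and show that for hashing methods one determines the other. Consider $p$ incoherent blocks of covariates, a fixed number of which are active, with coefficients that may be dense, binary, rank one, or drawn from any other group orbit. Let $\Pi(N)$ be the power with which $N$ samples detect an active block from its gradient, at false positive rate $1/p$. We give a data structure that performs exact greedy steps in time $1/\Pi(N)$ using space $e^{N/2}/\Pi(N)$. We also prove that no data-independent list-of-points structure of polynomial size does better. Both statements hold up to factors $p^{o(1)}$. Thus greedy steps in time $p^{o(1)}$ cost space $e^{N^*/2}$, where $N^*$ is the sample complexity of the step. For groups of logarithmic size we obtain the whole tradeoff explicitly, improving polynomially on reductions to point search. The lower bound rests on a large deviation form of Borell's half-space theorem that allows correlations of either sign.

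## 1 Introduction

A sparse model with $p$ candidate variables can be learned from a number of samples that is logarithmic in $p$. Fitting it usually takes time at least linear in $p$. Dhillon, Ravikumar and Tewari [5] proposed to narrow this gap by preprocessing the design. They observed that a step of greedy coordinate descent is a nearest neighbor query, which hashing can answer in sublinear time, and they left structured sparsity as an open direction. In their work sample complexity serves as an analogy. *Does the number of samples that a greedy step needs determine the time and memory that it needs?*

For single coordinates the computational side is well understood. Hashing and inner product search have been used for greedy selection in [5, 8, 9], and Andoni et al. [1] found the optimal time–space tradeoff for hashing points. Har-Peled et al. [7] treat $s$-sparse regression over arbitrary designs, with query time roughly $p^{s-1}$. Much less is known when variables come in blocks. For the group lasso the greedy step is a nearest *subspace* query. The lifting of Basri et al. [2] reduces this to point search, but shrinks correlations by the square root of the block size. The structure of Magen [11] uses superpolynomial space. We know of no matching upper and lower bounds for blocks of growing size.

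In this paper, we answer the question for every coefficient structure that is an orbit of a group of rotations. A test that recognizes an active block from $N$ samples with probability $1/T$ yields a data structure with query time $T$ and space $Te^{N/2}$. Conversely, every hashing data structure yields such a test. Designing an optimal data structure therefore reduces to the Neyman–Pearson lemma.

The converse is the main difficulty. A hash function may cut the space of residuals into arbitrary cells, and we must show that half-spaces are the best cells. For single coordinates this follows from Borell's theorem [4]. Neeman [14] extended that theorem to many Gaussian vectors with *nonnegative* correlations, but the atoms of a block are correlated with both signs. We show that half-spaces remain optimal on the exponential scale with no sign condition. The proof combines a heat flow interpolation in the style of Mossel and Neeman [13] with a weak random perturbation, an idea taken from Talagrand's positivity principle for spin glasses [17]. For random subspaces, the closest earlier inequality is the sampling theorem of Klartag and Regev [10], which does not identify sharp exponents.

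Our lower bound is in the list-of-points model of [1]. It does not apply to all data structures, and McCauley [12] has shown that function inversion can beat this model for point search. Our results are asymptotic in $p$, with the sparsity held fixed.

## 2 Setup and Notation

The design consists of blocks $X_1,\dots,X_p\in\mathbb R^{n\times k}$, standardized so that $X_j^\top X_j=I$. We let $p\to\infty$ with $n,k=p^{o(1)}$, and write $L=\log p$. We fix a sparsity $s\ge2$ and set $\alpha=s^{-1/2}$ and $\beta=\sqrt{1-\alpha^2}$. The standard Gaussian measure in any dimension is $\gamma$, and $\Phi$ is the normal distribution function. Space and time count real numbers and arithmetic operations.

The structure within a block is described by a set of unit vectors $\Theta\subset\mathbb R^k$, which may depend on $p$.

**Assumption A1.** $\Theta$ is an orbit of a closed subgroup of $O(k)$. We write $\pi$ for its invariant probability measure.

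The lasso corresponds to $\Theta=\{\pm1\}$, and the group lasso to the whole sphere. Normalized sign vectors, rank-one matrices and permutation matrices are further examples.

**Assumption A2.** For some $\mu=o(1)$, we have $\|X_i^\top X_j\|_{\rm op}\le\mu$ for all $i\ne j$. The response is $y=\sum_{j\in J}X_jw_j^*$ with $|J|\le s$, and each $w_j^*/\|w_j^*\|$, $j\in J$, is within distance $\mu$ of $\Theta$.

The design is available for preprocessing, and $y$ arrives afterwards.

### 2.1 Greedy Block Descent

We minimize $\frac12\|y-\sum_jX_jw_j\|^2$ by the block form of greedy coordinate descent.

**Algorithm 1** Greedy Block Descent

> Initialize $w=0$ and $r=y$.
> **for** $t=1,2,\dots$ **do**
> &emsp; $j=\arg\max_i\|X_i^\top r\|$, with ties broken by index.
> &emsp; $w_j\leftarrow w_j+X_j^\top r$ and $r\leftarrow r-X_jX_j^\top r$.
> **end for**

Only the choice of $j$ has a cost that grows polynomially with $p$.

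### 2.2 The Greedy Step as a Statistical Test

Consider a block $Z$ with $N$ standard Gaussian rows, and a response $y=\alpha Z\theta+\beta\xi$ with $\theta\sim\pi$ and $\xi\sim\gamma$. This is the situation of one among $s$ equally strong active blocks. Given $\|y\|^2=N$, the normalized gradient $z=Z^\top y/\|y\|$ has law

$$Q_N=\int\mathcal N\big(\alpha\sqrt N\theta,\ I-\alpha^2\theta\theta^\top\big)\,d\pi(\theta).$$

For an inactive block, $z\sim\gamma$. An active block competes with about $p$ inactive ones, so for real $N\ge0$ we define

$$\Pi(N)=\max\Big\{\int f\,dQ_N:\ 0\le f\le1,\ \int f\,d\gamma\le 1/p\Big\}.\tag{1}$$

The likelihood ratio $dQ_N/d\gamma$ is analytic, nonconstant, invariant under the group, and at most $e^{N/2}/\beta$. Hence the maximum is attained by an invariant set $A_N$ with $\gamma(A_N)=1/p$, and

$$1/p\le\Pi(N)\le e^{N/2}/(\beta p).\tag{2}$$

Let $\mathrm{MI}(N)$ be the mutual information between $\theta$ and $\alpha\sqrt N\theta+g$, where $g\sim\gamma$ is independent of $\theta$. Define $N^*$ by

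$$\alpha^2N^*/2-\mathrm{MI}(N^*)=\log p.\tag{3}$$

The following lemma identifies $N^*$ as the sample complexity of the greedy step. Proofs omitted from the text are in the Supplementary Material.

**Lemma 1.** Equation (3) has a unique solution, and:

- (a) If $N=O(L)$ and $\Pi(N)\ge p^{-o(1)}$, then $N\ge(1-o(1))N^*$.
- (b) If $N^*=O(L)$, then $\Pi((1+\epsilon)N^*)\to1$ for every fixed $\epsilon>0$.

## 3 Tests and Fast Greedy

We now turn the test $A_N$ into a data structure. Here $N$ is a tuning parameter, unrelated to the number $n$ of rows of the design. The residual is rounded to a random vector whose inner product with it is about $\sqrt N$. Each block is stored under every vector that passes its test. The rounding uses product codes as in Becker et al. [3], and the idea of rounding and then testing appears in Raz's communication protocol for subspaces [16].

Let $h=\lceil\sqrt L\rceil$ and $M=\lceil e^{N/(2h)}\rceil$. Append a zero row to the design and the response, so that a unit vector $e_0$ is orthogonal to all blocks and residuals.

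**Algorithm 2** One Hash Table

> *Preprocessing.* Draw independent standard Gaussian vectors $u_{l,i}$ for $l\le h$, $i\le M$.
> Give bucket $(i_1,\dots,i_h)$ the vector $u=h^{-1/2}\sum_lu_{l,i_l}$.
> Store $j$ in this bucket if $X_j^\top u\in A_N$.
>
> *Query with a unit vector $r$.* **for** $c=1/h,\,2/h,\dots,1$ **do**
> &emsp; Set $r'=cr+\sqrt{1-c^2}\,e_0$ and $i_l=\arg\max_iu_{l,i}^\top r'$.
> &emsp; Scan bucket $(i_1,\dots,i_h)$ if its vector satisfies $|u^\top r'-\sqrt N|\le L^{1/3}$.
> **end for**

**Lemma 2.** Let $N=O(L)$ and $\epsilon_p\to0$. There is $T=p^{o(1)}/\Pi(N)$ such that $T$ independent tables have expected total size $p^{o(1)}e^{N/2}/\Pi(N)$, and for every fixed unit vector $r$:

- (a) Any given block with $X_j^\top r$ within distance $\epsilon_p$ of $\{a\theta:\alpha\le a\le1,\ \theta\in\Theta\}$ is scanned with probability at least $1-1/p$.
- (b) The expected time spent on hashing and on blocks with $\|X_j^\top r\|\le\epsilon_p$ is $p^{o(1)}T$. Every other block is scanned at most $hT$ times.

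Preprocessing evaluates the test $p$ times per bucket. By (2), the space bound also covers the design itself. Lemma 2 does not use incoherence. With incoherence, the greedy steps become exact.

**Theorem 3.** Suppose A1 and A2 hold, and let $N=O(L)$. There is a data structure of expected size $p^{o(1)}e^{N/2}/\Pi(N)$ that, for each response, reproduces the entire run of Algorithm 1 with probability $1-o(1)$. Each query along this run takes expected time $p^{o(1)}/\Pi(N)$, and each step multiplies $\|r\|^2$ by at most $1-1/s+o(1)$.

*Proof.* At each step, query $r/\|r\|$ and maximize over the scanned blocks together with the blocks selected earlier.

Consider the exact run of Algorithm 1, and suppose it has selected only blocks of $J$ so far. Then $r=\sum_jX_jd_j$ with $d_j=w_j^*-w_j$ vanishing outside $J$. By A2,

$$\|r\|^2=(1+O(\mu))\sum_j\|d_j\|^2,\qquad \|X_j^\top r-d_j\|=O(\mu)\|r\|\quad\text{for all }j.$$

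So the greedy block lies in $J$ and has $\|X_j^\top r\|\ge(\alpha-O(\mu))\|r\|$. The step lowers $\|r\|^2$ by $\|X_j^\top r\|^2$, which gives the rate. Blocks outside $J$ have $\|X_j^\top r\|=O(\mu)\|r\|$, so Lemma 2(b), with $\epsilon_p$ a large multiple of $\mu$, gives the time bound.

When a block is selected for the first time we have $d_j=w_j^*$, and Lemma 2(a) applies. There are at most $s$ such steps. Their residuals do not depend on the tables, so a union bound completes the proof. ∎

## 4 Optimality among Hashing Data Structures

We use the *list-of-points* model of Andoni et al. [1]. A data structure is a possibly random family of pairs of measurable sets $(A_i,B_i)$, chosen independently of the data. List $i$ holds the blocks lying in $A_i$, and it is scanned when $y\in B_i$. The space is the number of lists plus their total length. The time is the number of scanned lists plus their total length. All other computation is free. The model contains data-independent locality sensitive hashing, its multi-probe and asymmetric variants, and Algorithm 2.

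The hard instance is a Gaussian design. Let $Z_1,\dots,Z_p$ be independent standard Gaussian $n\times k$ matrices, let $J$ be a uniformly random set of $s$ indices, and set

$$y=s^{-1/2}\sum_{j\in J}Z_j\theta_j,\qquad \theta_j\sim\pi\text{ independently}.\tag{4}$$

If $n/(k+L)\to\infty$, standard singular value bounds show that $X_j=Z_j(Z_j^\top Z_j)^{-1/2}$ and $y$ satisfy A2 with probability $1-p^{-\omega(1)}$. We allow membership in a list to depend on all of $Z_j$.

**Theorem 4.** Suppose a list-of-points structure scans some block of $J$ with probability at least $1/2$ on the instance (4). If its expected space is $S\le p^{O(1)}$ and its expected time is $T$, then for some $N=O(L)$,

$$T\ge p^{-o(1)}/\Pi(N)\qquad\text{and}\qquad S\ge p^{-o(1)}e^{N/2}/\Pi(N).$$

So Theorem 3 attains the whole optimal tradeoff in this model, and the lower bound applies already to the first greedy step.

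### 4.1 Half-Spaces under Arbitrary Correlations

As in [1, 15], the lower bound reduces to an isoperimetric question about a single list. The next theorem says that any list can be imitated by one that looks at a single sample and thresholds its response. It needs no assumption on $\pi$.

**Theorem 5.** Fix $\alpha\in(0,1)$ and $K>0$. Let $\pi$ be any probability measure on the unit sphere of $\mathbb R^k$. Let $Z\in\mathbb R^{n\times k}$, $\xi\in\mathbb R^n$, $z\in\mathbb R^k$ and $\zeta\in\mathbb R$ be standard Gaussian and let $\theta\sim\pi$, all independent. Suppose measurable sets $A,B$ satisfy

$$P:=\Pr[Z\in A,\ \alpha Z\theta+\beta\xi\in B]\ge p^{-K},$$

and define $\tau$ by $\Phi(-\tau)=\gamma(B)$. Then there is $A'\subset\mathbb R^k$ such that $P':=\Pr[z\in A',\ \alpha z^\top\theta+\beta\zeta\ge\tau]$ satisfies

$$P'\ge p^{-o(1)}P\qquad\text{and}\qquad\frac{P'}{\gamma(A')}\ge p^{-o(1)}\frac{P}{\gamma(A)}.$$

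The $o(1)$ terms are uniform in $n,k,\pi,A$ and $B$.

This explains the exchange rate between samples and space. One sample whose response equals $\sqrt N$ gives the same law $Q_N$ as $N$ ordinary samples. Such a response occurs about once in $e^{N/2}$ trials, and the data structure stores those trials in advance.

## 5 Overall Time and Space Complexity

Theorem 3 with Lemma 1(b), and Theorem 4 with Lemma 1(a), give the price of removing the polynomial dependence on $p$ from the greedy step.

**Corollary 6.** If $N^*=O(L)$, the least space with which a list-of-points structure performs the greedy step in time $p^{o(1)}$ is

$$p^{\pm o(1)}\,e^{N^*/2}=p^{\pm o(1)}\big(p\,e^{\mathrm{MI}(N^*)}\big)^s.$$

If $N^*/L\to\infty$, no such structure has polynomial size.

For the group lasso the entire tradeoff is explicit. Given $\kappa>0$, let $I(v)=v-\kappa-\kappa\log(v/\kappa)$ for $v\ge\kappa$ and $I(v)=0$ for $v<\kappa$. Let $v_\kappa$ solve $I(v_\kappa)=1$.

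**Lemma 7.** Let $\Theta$ be the sphere, $k=(2\kappa+o(1))L$ and $N=(2\nu+o(1))L$. Then $\Pi(N)=p^{-\rho(\nu)+o(1)}$, where

$$\rho(\nu)=\min_{x\in\mathbb R}\Big\{\frac{(x-\alpha\sqrt\nu)^2}{\beta^2}+I(v_\kappa-x^2)\Big\}.\tag{5}$$

This exponent is attained by thresholding $\|z\|$.

The optimal tradeoff is therefore time $p^{\rho(\nu)}$ and space $p^{\nu+\rho(\nu)}$, and preprocessing takes polynomial time. Examples include:

**(a) Single coordinates.** Here $\mathrm{MI}\le\log2$, so $N^*\sim2s\log p$, which matches the threshold for lasso support recovery [18]. Corollary 6 gives space $p^s$, in agreement with [1].

**(b) Groups of logarithmic size.** By (5), time $p^{o(1)}$ costs space $p^{s(v_\kappa-\kappa)}$. The exponent grows like $s\sqrt{2\kappa}$ for large $\kappa$.

For comparison, the lifting of [2] leaves a correlation $\alpha^2/\sqrt k=o(1)$, from which the bounds of [1] give no polynomial saving. A better reduction replaces each block by $p^a$ points in its span. For a uniform $\theta$, these retain squared correlation at most $\alpha^2(1-e^{-a/\kappa})+o(1)$, by a union bound over spherical caps. The structure of [1] then has space exponent

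$$\min_{a>0}\ \frac{s(1+a)}{1-e^{-a/\kappa}}=s\,v_\kappa,$$

which grows linearly in $\kappa$. Algorithm 2 saves a factor $p^{s\kappa}$. For $s=2$ and $k=2\log p$, the space falls from $p^{6.29}$ to $p^{4.29}$, and space $p^2$ already gives time $p^{0.34}$.

**(c) Near-linear space.** For $\nu>0$ we have $\rho(\nu)\le I(v_\kappa-\alpha^2\nu)<1$, so space $p^{1+\epsilon}$ always buys a polynomial speedup. On the other hand,

$$\nu+\rho(\nu)=\min_x\Big\{\frac{(\sqrt\nu-\alpha x)^2}{\beta^2}+x^2+I(v_\kappa-x^2)\Big\}.$$

Since $I'<1$, this exceeds $1$ unless $\nu=0$, where $\rho=1$. For groups of logarithmic size, list structures of size $p^{1+o(1)}$ therefore need time $p^{1-o(1)}$. Single coordinates, in contrast, admit a polynomial speedup in near-linear space [1].

**(d) Larger groups.** For the sphere, $\Pi(N)$ is nonincreasing in $k$: appending independent Gaussian coordinates and rotating at random turns the smaller testing problem into the larger one. Also $I(v_\kappa-x^2)\ge1-x^2(1-\kappa/v_\kappa)$ by convexity, and $\kappa/v_\kappa\to1$, so $\rho(\nu)\to1$ as $\kappa\to\infty$. Thus for $k/\log p\to\infty$, list structures of polynomial size need time $p^{1-o(1)}$.

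**(e) Low-rank blocks.** Let $W=\mathbb E\max_{\theta\in\Theta}g^\top\theta$. By Gaussian concentration, thresholding $\max_\theta z^\top\theta$ at $W+\sqrt{2L}$ has level at most $1/p$. Its power is at least $1/2$ for $N=s(W+\sqrt{2L})^2$. Rank-one $d\times d$ matrices have $W\le2\sqrt d$. So polynomial space gives time $p^{o(1)}$ for blocks with $k=O(\log^2p)$ entries, which is impossible for dense groups by (d).

**(f) Coherent designs.** When $\Theta$ is the sphere, Lemma 2 applies to any design and any fixed unit vector $r$, such as the normalized residual of a generalized linear model. Take $\epsilon_p=1/L$ and stop at the first block with $\|X_j^\top r\|>1/L$. Whenever $\max_j\|X_j^\top r\|\ge\alpha$, this finds a block within a factor $\log p$ of the greedy one, with probability $1-1/p$ and the same time and space. It is a multiplicative greedy step in the sense of [5].

# Supplementary Material

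## 6 Proof of Lemma 1

Let $\tilde Q_N$ be the law of $\alpha\sqrt N\theta+g$. Comparing densities along $\theta$ gives $Q_N\le\tilde Q_N/\beta$. Put

$$D(N)=\mathrm{KL}(\tilde Q_N\|\gamma)=\alpha^2N/2-\mathrm{MI}(N).$$

The mutual information of a Gaussian channel is concave in the signal-to-noise ratio [6]. So $D$ is convex, and it vanishes only at $0$. Hence (3) has a unique solution, and $D(N)/N$ is nondecreasing.

The function $\ell=\log(d\tilde Q_N/d\gamma)$ is invariant and $\sqrt N$-Lipschitz. By A1, its law under $\tilde Q_N$ given $\theta$ does not depend on $\theta$. Gaussian concentration therefore gives

$$\tilde Q_N\big(|\ell-D(N)|>u\big)\le2e^{-u^2/(2N)}.\tag{6}$$

For (a), suppose $D(N)\le(1-2\delta)L$ along a subsequence, with $\delta>0$ fixed. Splitting at $\ell=(1-\delta)L$ and using (6) gives $\beta\,\Pi(N)\le p^{-\delta}+2e^{-\delta^2L^2/(2N)}=p^{-\Omega(1)}$, a contradiction. So $D(N)\ge(1-o(1))L$, and hence $N\ge(1-o(1))N^*$.

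For (b), we have $D((1+\epsilon)N^*)\ge(1+\epsilon)L$. The test $\{\ell\ge L\}$ has level at most $1/p$ by Markov's inequality. By (6), its complement has probability $o(1)$ under $\tilde Q_N$, and hence under $Q_N$. ∎

## 7 Proof of Lemma 2

Write $G_{v,a}=\mathcal N(va,I-aa^\top)$. We first record a continuity property. Suppose $\|a\|,\|a'\|\le(1+\alpha)/2$, $\|a-a'\|=o(1)$, $|v|=O(\sqrt L)$ and $|v-v'|=o(\sqrt L)$. The measures $G=G_{v,a}$ and $G'=G_{v',a'}$ differ only on a plane. There their covariances are uniformly nondegenerate and differ by $o(1)$, and their means differ by $o(\sqrt L)$. So $\int(dG/dG')^q\,dG'=p^{o(1)}$ for each fixed $q>1$. Hölder's inequality gives $G(A)\le p^{o(1)}G'(A)^{1-1/q}$, and the same holds with the roles exchanged. Since $q$ is arbitrary,

$$G(A)=p^{\pm o(1)}G'(A)\quad\text{whenever }G'(A)\ge p^{-O(1)}.\tag{7}$$

Each bucket vector $u$ is standard Gaussian, so $X_j^\top u\sim\gamma$ and each bucket holds one block in expectation. A table has $M^h\le2^he^{N/2}$ buckets, and hashing a query takes time $O(h^2Mn)=p^{o(1)}$.

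Fix $r'$, let $u$ be the vector of the selected bucket, and put $v=u^\top r'$. The maximum of $M$ independent standard Gaussians has mean $\sqrt{2\log M}+O(1)$ and variance at most $1$. Hence $\mathbb Ev=\sqrt N+O(L^{1/4})$ and $\operatorname{Var}v\le1$, so the bucket is scanned with probability at least $1/2$. The selection depends only on components along $r'$. Given $v$, we therefore have

$$X_j^\top u\sim G_{v,a},\qquad a=X_j^\top r'.$$

For a block as in (a), some grid value $c$ gives $\|a-\alpha\theta\|\le\epsilon_p+1/h$ with $\theta\in\Theta$. By invariance, $G_{\sqrt N,\alpha\theta}(A_N)=\Pi(N)$ for every $\theta\in\Theta$. By (7), one table finds the block with probability at least $p^{-o(1)}\Pi(N)$. So $T=p^{o(1)}/\Pi(N)$ tables suffice, which also gives the space bound.

For a block with $\|X_j^\top r\|\le\epsilon_p$, compare with $G_{v,0}=\gamma$. By (7), the block lies in a scanned bucket with probability at most $p^{-1+o(1)}$. A query scans at most $hT$ buckets, which proves (b). ∎

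The proof applies equally to any invariant set of measure $1/p$ and power at least $p^{-O(1)}$, with that power in place of $\Pi(N)$.

## 8 Proof of Theorem 5

Define

$$F(Z)=\Pr[\alpha Z\theta+\beta\xi\in B\mid Z],\qquad F^*(z)=\Pr[\alpha z^\top\theta+\beta\zeta\ge\tau\mid z].$$

We compare these through convex functions that behave like powers with a slowly varying exponent. Fix $\delta\in(0,1]$ and a smooth function $\psi:\mathbb R\to\mathbb R$ such that $\psi'\ge1+\delta$ and every derivative of positive order is bounded. For $x_0>0$, set

$$\Psi(x)=\exp\Big(L\,\psi\Big(\frac{\log(x/x_0)}{L}\Big)\Big),\qquad q(x)=\psi'\Big(\frac{\log(x/x_0)}{L}\Big).$$

Differentiation gives, uniformly in $x$ and $x_0$,

$$x^j\Psi^{(j)}(x)/\Psi(x)=q(q-1)\cdots(q-j+1)+O(1/L),\qquad 1\le j\le4.\tag{8}$$

In particular, $\Psi$ is increasing and convex for large $L$.

**Lemma 8.** Let $\eta=p^{-K-2}$. For large $L$, and with $C$ depending only on $\alpha,K,\psi$,

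$$\mathbb E\,\Psi(\eta+F(Z))\le e^{CL^{2/3}}\,\mathbb E\,\Psi(\eta+F^*(z)).$$

*Proof.* We may assume $0<\gamma(B)<1$. Both sides are continuous under weak convergence of $\pi$, so we may also assume that $\pi$ has finite support.

*The interpolation.* For $0\le t\le\alpha^2$, let

$$H_t(x)=\sqrt{1-t}\;\Phi^{-1}\big(\Pr[x+\sqrt{1-t}\,\xi\in B]\big).$$

The Neyman–Pearson lemma gives $\Phi^{-1}(\gamma(E-v))\le\Phi^{-1}(\gamma(E))+\|v\|$ for every set $E$. Together with the heat equation, this yields

$$\|\nabla H_t\|\le1,\qquad \partial_tH_t+\tfrac12\Delta H_t=-\frac{H_t\,(1-\|\nabla H_t\|^2)}{2(1-t)}.\tag{9}$$

Let $\sigma=\sqrt{\alpha^2-t}$ and $\omega(v)=\eta+\Phi(v/\beta)$. With an independent $g\sim\gamma$ in $\mathbb R^k$ and $\lambda\ge0$, define

$$V_\theta=H_t(\sqrt t\,Z\theta)+\sigma z^\top\theta,\qquad w_\theta=\pi(\theta)\,\omega(V_\theta)\,e^{\sqrt\lambda g^\top\theta-\lambda/2},$$

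$$Y=\sum_\theta w_\theta,\qquad \mathcal A(t,\lambda)=\mathbb E\,\Psi(Y).$$

The expectations in the lemma are $\mathcal A(\alpha^2,0)$ and $\mathcal A(0,0)$. By (8), (9) and $\eta\le\omega\le2$, all integrands below have moments of every order, which justifies the differentiations.

Write $\langle\cdot\rangle$ for the average over independent $\theta_1,\theta_2,\theta_3$ drawn with probabilities $w_\theta/Y$. Let $R_{ab}=\theta_a^\top\theta_b$ and $\tilde{\mathbb E}[\,\cdot\,]=\mathbb E[\Psi(Y)\,\cdot\,]/\mathcal A$. Finally, set

$$m=\langle R_{12}\rangle=\|\langle\theta_1\rangle\|^2\ge0,\qquad\Gamma=\langle R_{12}^2\rangle-m^2.$$

*The derivative in $t$.* Regard $U=\Psi(Y)$ as a function of $(V_\theta)$, with partial derivatives $U_\theta$ and $U_{\theta\theta'}$. Let $u_\theta=\nabla H_t(\sqrt tZ\theta)$ and $c_\theta=1-\|u_\theta\|^2$. The heat equation for $\sqrt tZ$ and $\sigma z$, combined with (9), gives

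$$\partial_t\mathcal A=\mathbb E\Big[-\sum_\theta\frac{U_\theta c_\theta(V_\theta-\sigma z^\top\theta)}{2(1-t)}+\frac12\sum_{\theta,\theta'}U_{\theta\theta'}\,\theta^\top\theta'\,(u_\theta^\top u_{\theta'}-1)\Big].$$

Integration by parts in $z$ gives $\mathbb E[U_\theta c_\theta\,\sigma z^\top\theta]=\sigma^2\,\mathbb E\sum_{\theta'}U_{\theta\theta'}c_\theta\,\theta^\top\theta'$. Symmetrizing and using $1-t=\sigma^2+\beta^2$, we obtain

$$\partial_t\mathcal A=-\mathbb E\Big[\sum_\theta\frac{U_\theta c_\theta V_\theta}{2(1-t)}+\frac12\sum_{\theta,\theta'}U_{\theta\theta'}\,\theta^\top\theta'\,d_{\theta\theta'}\Big],$$

where

$$d_{\theta\theta'}=\tfrac12\|u_\theta-u_{\theta'}\|^2+\frac{\beta^2}{1-t}\cdot\frac{c_\theta+c_{\theta'}}2\in[0,2].$$

The terms containing $\Psi'$ cancel, because $v\omega'(v)+\beta^2\omega''(v)=0$. What remains is

$$\partial_t\mathcal A=-\frac12\,\mathbb E\Big[Y^2\Psi''(Y)\Big\langle R_{12}\,d_{\theta_1\theta_2}\,\frac{\omega'}{\omega}(V_{\theta_1})\,\frac{\omega'}{\omega}(V_{\theta_2})\Big\rangle\Big].\tag{10}$$

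We have $0\le\omega'/\omega\le C\sqrt L$. This follows from the Mills ratio bound when $v/\beta\ge-\sqrt{2(K+2)L}$, and from $\Phi'(v/\beta)\le\eta$ otherwise. Only negative values of $R_{12}$ contribute positively to (10). Since $m\ge0$, we have $\langle\max(-R_{12},0)\rangle\le\langle|R_{12}-m|\rangle\le\sqrt\Gamma$. Hence

$$\partial_t\log\mathcal A\le CL\,\tilde{\mathbb E}\sqrt\Gamma.\tag{11}$$

*The derivatives in $\lambda$.* We now show that $\Gamma$ is small for most $\lambda$. On expectations of functions of $(w_\theta)$, differentiation in $\lambda$ acts as the operator $\frac12\sum_{\theta,\theta'}\theta^\top\theta'\,w_\theta w_{\theta'}\,\partial_{w_\theta}\partial_{w_{\theta'}}$. Applying it once and twice gives

$$\partial_\lambda\mathcal A=\tfrac12\mathbb E[Y^2\Psi''m],$$

$$\partial_\lambda^2\mathcal A=\tfrac14\mathbb E\big[Y^4\Psi''''m^2+4Y^3\Psi'''\langle R_{12}R_{13}\rangle+2Y^2\Psi''\langle R_{12}^2\rangle\big].$$

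Let $\bar\theta$ and $\Sigma$ be the mean and covariance of $\theta_1$ under $\langle\cdot\rangle$, and put $\Gamma_0=\bar\theta^\top\Sigma\bar\theta\ge0$. Then $\langle R_{12}R_{13}\rangle=m^2+\Gamma_0$ and $\Gamma=2\Gamma_0+\|\Sigma\|_F^2\ge2\Gamma_0$. By (8), with $q=q(Y)$,

$$\frac{\partial_\lambda\mathcal A}{\mathcal A}=\tfrac12\tilde{\mathbb E}[q(q-1)m]+O(1/L),$$

$$\frac{\partial_\lambda^2\mathcal A}{\mathcal A}=\tfrac14\tilde{\mathbb E}\Big[q^2(q-1)^2m^2+q(q-1)\big(4(q-2)\Gamma_0+2\Gamma\big)\Big]+O(1/L).$$

Now $4(q-2)\Gamma_0+2\Gamma\ge2\min(q-1,1)\Gamma\ge2\delta\Gamma$. Applying Jensen's inequality to the term in $m^2$, we get

$$|\partial_\lambda\log\mathcal A|\le C,\qquad\partial_\lambda^2\log\mathcal A\ge\tfrac{\delta^2}2\,\tilde{\mathbb E}\Gamma-C/L.\tag{12}$$

*Conclusion.* Let $\Lambda=L^{2/3}$. Integrating (12) gives $\int_0^\Lambda\tilde{\mathbb E}\Gamma\,d\lambda\le C$ for every $t$. By (11) and the Cauchy–Schwarz inequality, the average of $\log\mathcal A(t,\lambda)$ over $\lambda\in[0,\Lambda]$ increases by at most $CL/\sqrt\Lambda$ as $t$ goes from $0$ to $\alpha^2$. By (12), this average is within $C\Lambda$ of $\log\mathcal A(t,0)$. Both errors are $O(L^{2/3})$. ∎

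*Proof of Theorem 5.* Fix $\epsilon\in(0,1)$. Let $x_0=P/\gamma(A)\ge p^{-K}$ and $\delta=\epsilon/(K+1)$. Choose $\psi$ as above with $\psi(0)=0$, with $\psi'=1+\delta$ on $[0,\infty)$, and with $\psi'=2(K+1)/\epsilon$ on $(-\infty,-\epsilon/2]$. Then $\Psi(x_0)=1$, and

$$\Psi(x)\le(x/x_0)^{1+\delta}\le p^\epsilon x/x_0\quad(x\le2),\qquad\Psi(x)\le p^{-K-1}\quad(x\le p^{-\epsilon}x_0).$$

The mean of $F$ on $A$ is $x_0$, so Jensen's inequality gives $\mathbb E\Psi(\eta+F)\ge\gamma(A)$.

Let $A'=\{\eta+F^*\ge p^{-\epsilon}x_0\}$, so that $P'=\mathbb E[F^*1_{A'}]$. On $A'$ we have $F^*\ge p^{-\epsilon}x_0/2\ge\eta$. Lemma 8 now gives

$$\gamma(A)\le e^{CL^{2/3}}\big(2p^\epsilon P'/x_0+p^{-K-1}\big).$$

Since $\gamma(A)\ge p^{-K}$, it follows that $P'\ge p^{-2\epsilon}P$ for large $p$. The lower bound for $F^*$ on $A'$ gives $P'/\gamma(A')\ge p^{-2\epsilon}P/\gamma(A)$. How large $p$ must be depends only on $\alpha,K,\epsilon$, and $\epsilon$ was arbitrary. ∎

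## 9 Proof of Theorem 4

For an active block in (4), the pair $(Z_j,y)$ has the law of $(Z,\alpha Z\theta+\beta\xi)$. Inactive blocks are independent of $y$. Let $a_i=\gamma(A_i)$, $b_i=\gamma(B_i)$, and $P_i=\Pr[Z\in A_i,\ \alpha Z\theta+\beta\xi\in B_i]$. Taking expectations over the choice of lists, and assuming $p\ge2s$,

$$\mathbb E\sum_iP_i\ge\frac1{2s},\qquad\mathbb E\sum_i(1+pa_i)\le S,\qquad\mathbb E\sum_ib_i(1+pa_i)\le2T.$$

So some list, whose index we drop, has $(1+pa)/S+b(1+pa)/(2T)\le4sP$. In particular $P\ge1/(4sS)\ge p^{-O(1)}$, and Theorem 5 applies. With $a'=\gamma(A')$, it gives

$$\frac{1+pa'}{P'}\le p^{o(1)}S,\qquad\frac{b(1+pa')}{P'}\le p^{o(1)}T.\tag{13}$$

Condition on $v=\alpha z^\top\theta+\beta\zeta$, which is standard Gaussian and independent of $\theta$. Then

$$P'=\int_\tau^\infty\Pr[z\in A'\mid v]\,\Phi'(v)\,dv.$$

For a large constant $C$, the range $|v|\le C\sqrt L$ carries at least half of this integral. So some $v\ge\tau$ in that range has $\Pr[z\in A'\mid v]\ge p^{-o(1)}e^{v^2/2}P'$.

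Let $N=v^2$. Given $v$, the law of $z$ is $Q_N$, up to a reflection if $v<0$. The test $1_{A'}/(1+pa')$ has level at most $1/p$, and so does its reflection. Therefore

$$\Pi(N)\ge p^{-o(1)}e^{N/2}\,\frac{P'}{1+pa'}.$$

Together with (13), this proves the space bound. For the time bound it remains to check that $e^{-N/2}\le p^{o(1)}b$. If $\tau\le0$, then $b\ge1/2$. Otherwise $0<\tau\le v\le C\sqrt L$, so $b\ge\Phi(-v)\ge p^{-o(1)}e^{-N/2}$. ∎

## 10 Proof of Lemma 7

By Cramér's theorem, $\Pr[\chi_k^2\ge2Lv]=p^{-I(v)+o(1)}$, and the same holds for $\chi_{k-1}^2$. So the set $A^*=\{\|z\|\ge R\}$ of measure $1/p$ has $R^2=(2v_\kappa+o(1))L$. Under $Q_N$, the variable $\|z\|^2$ is distributed as $(\alpha\sqrt N+\beta\zeta)^2+\chi^2_{k-1}$ with independent summands. Integrating over $\alpha\sqrt N+\beta\zeta=\sqrt{2L}\,x$ by Laplace's method gives $Q_N(A^*)=p^{-\rho(\nu)+o(1)}$.

It remains to show that no test is much better. At $\|z\|=u$, the likelihood ratio has the form $\lambda(u)=\mathbb E\,f(u\,e_1^\top\theta)$ with $f\ge0$. The density of $u\,e_1^\top\theta$ is $c_ku^{-1}(1-x^2/u^2)_+^{(k-3)/2}$. Hence $u\lambda(u)$ is nondecreasing once $k\ge3$.

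The shell $R\le\|z\|\le2R$ has $\gamma$-measure at least $1/(2p)$, so $\lambda\le2p\,Q_N(A^*)$ at some point of it. It follows that $\lambda(u)\le4Rp\,Q_N(A^*)$ for $1\le u\le R$. Every test of level $1/p$ therefore has power at most

$$(1+4R)\,Q_N(A^*)+\Pr[\chi_{k-1}^2\le1].$$

The last term is $k^{-\Omega(k)}=p^{-\omega(1)}$, which completes the proof. ∎
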